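\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed \par\smallskip}

\newcommand{\alg}{\textsc{Shazoo}}
\newcommand{\treeopt}{\textsc{TreeOpt}}
\newcommand{\wta}{\textsc{wta}}
\newcommand{\rst}{\textsc{rst}}
\newcommand{\nwrst}{\textsc{nwrst}}
\newcommand{\mst}{\textsc{mst}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\spin}{\{-1,+1\}}

\title{Missing the Graph for the Trees:\\ Tight Lower Bounds for Shazoo on Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
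The \alg\ algorithm predicts the nodes of a weighted tree nearly optimally, and it is applied to a weighted graph by running it on one or more spanning trees. We show that no choice of trees carries its near-optimality over to graphs. On a planar bounded-degree graph with $m$ edges, where two mistakes suffice, \alg\ makes $\Omega(\sqrt{m}\log m)$ mistakes with every spanning tree and every committee of spanning trees. The minimum spanning tree attains this bound, and is therefore the best choice in the worst case. For the weighted and the uniform random spanning tree the rates are $m^{2/3}\log m$ and $m$. We determine all these rates up to constant factors, including their dependence on the cut budget. We also show that every predictor which sees only one of these three trees loses a polynomial factor.
\end{abstract}

\section{Introduction}
In online node classification, a learner is given a weighted graph and has to guess the binary labels of its nodes one at a time. Heavy edges are expected to join nodes with equal labels, so the difficulty of a labeling is naturally measured by its weighted cutsize. Methods that work on the whole graph are costly, and a popular alternative is to keep a spanning tree and discard the other edges.

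This approach rests on a good understanding of trees. The \treeopt\ algorithm~\cite{CGV09} is optimal up to constant factors on unweighted trees. The \wta\ algorithm~\cite{CGVZ13}, building on~\cite{HLP08}, handles weights after turning the tree into a line. The \alg\ algorithm of Vitale, Cesa-Bianchi, Gentile and Zappella~\cite{VCGZ} uses both the weights and the shape of the tree. Its mistake bound exceeds only by logarithmic factors a lower bound of order $\xi$, the largest number of edges that the adversary can afford to cut.

On a graph, \alg\ is run on a spanning tree whose edges keep their original weights. Three trees are tested in~\cite{VCGZ}: the minimum spanning tree (\mst), the weighted random spanning tree (\rst), and the uniform one (\nwrst). Majority votes over several trees are tested as well. The resulting guarantee~\cite[Remark~1]{VCGZ} is stated in terms of the tree that was drawn, and is not compared with what can be achieved on the graph. One may hope that the two are close, at least for a well chosen tree. Indeed, \wta\ with \rst\ is nearly optimal in terms of the resistance-weighted cutsize~\cite{CGVZ13}. Spanning trees are also known to represent cuts well when their edges are merely counted~\cite{Kar00,OAI26} or are given new capacities~\cite{Haj26}.

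In this paper we show that the loss is polynomial for every tree, and we compute it. The quantity $\xi$ has a direct analogue on graphs (see Section~\ref{s:prel}). The table below gives the worst-case expected number of mistakes over labeled graphs with at most $m$ edges and $\xi\le k$. Entries are tight up to constant factors, except that the two marked with $*$ are lower bounds matched within a factor $\log(m/k)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Spanning tree & \alg & Best predictor given only the tree\\
\hline
best possible & $\sqrt{km}\,\log(m/k)$ & $k\log(m/k)$\\
\mst & $\sqrt{km}\,\log(m/k)$ & $\sqrt{km}\ {}^{*}$\\
\rst & $k^{1/3}m^{2/3}\log(m/k)$ & $\sqrt{km}\ {}^{*}$\\
\nwrst & $m$ & $m$
\end{tabular}
\end{center}
The top right entry follows from standard tools and serves as a yardstick. Our main result is the top left entry. It holds for a single labeling and a single presentation order, even if the tree is chosen with knowledge of both. No committee improves any entry of the \alg\ column. That column ranks \mst\ first and \nwrst\ last, as do most of the single-tree experiments in~\cite{VCGZ}.

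The reason for the loss is that \alg\ trusts the weights of the tree. Two regions of a graph may be tied together strongly by many light edges. A spanning tree keeps few of them, and \alg\ then takes a strong tie for a weak one. Our graphs force this misreading many times, and turn each occurrence into a whole binary search. On every spanning tree of the same graphs (with $k=1$), \wta\ makes only $\scO(\log m)$ mistakes. Avoiding linearization can thus cost much more than the logarithmic factor it is meant to save.

The closest earlier lower bound we know is due to Herbster, Lever and Pontil~\cite{HLP08}. They show that Laplacian-based predictors may make order of $\sqrt n$ mistakes on simple labelings of $n$-node graphs, and propose spanning trees as part of the remedy. For \rst\ we borrow an idea from the study of thin trees (see~\cite{AO15}): long paths add edge connectivity while carrying almost no current. The sources of the ideas behind our upper bounds are given in Section~\ref{s:upper}. The proofs of the theorems are in the appendix.

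\section{Preliminaries and basic notation}\label{s:prel}
Let $G=(V,E,W)$ be a connected simple graph with $n$ nodes and positive edge weights $w_e$. We write $w(F)$ for the total weight of $F\subseteq E$. We call a graph \textbf{$\lambda$-connected} if each of its cuts has weight at least $\lambda$. Logarithms are in base~$2$.

A labeling $\by\in\spin^V$ is fixed and hidden. At step $t=1,\dots,n$ a new node $i_t$ is presented, the learner predicts its label, and $y_{i_t}$ is revealed. A \textbf{$\phi$-edge} is an edge whose ends have different labels. The number of $\phi$-edges of $G$ is $\Phi_G$, and their total weight is the \textbf{weighted cutsize} $\Phi^W_G$. For a budget $M\ge0$ we set
\[
\xi_G(M)=\max\bigl\{(\text{number of components of } G-F)-1 \,:\, F\subseteq E,\ w(F)\le M\bigr\}~.
\]
On a tree this is the function $\xi$ of~\cite{VCGZ}. As in that paper, giving random labels to the components of $G-F$ forces $\xi_G(M)/2$ expected mistakes within budget $M$. An \textbf{$(m,k)$-instance} is a labeled graph with at most $m$ edges and $\xi_G(\Phi_G^W)\le k$. Throughout, $k\ge1$ and $m/k$ is larger than a suitable absolute constant.

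We now recall \alg\ on a weighted tree $T$. Let $\pi(i,j)$ be the path from $i$ to $j$, and let $d(i,j)=\sum_{e\in\pi(i,j)}1/w_e$. For an unrevealed node $i$, let $\cut(i,y)$ be the least weighted cutsize of a labeling of $T$ that agrees with the revealed labels and gives $i$ the label $y$. Put $\Delta(i)=\cut(i,-1)-\cut(i,+1)$. For a revealed node put $\Delta(i)=y_i$.

Let $S$ be the smallest subtree containing the revealed nodes. A \textbf{fork} is an unrevealed node of degree at least three in $S$. Forks and revealed nodes are the \textbf{hinge nodes}, and they divide $S$ into edge-disjoint paths called \textbf{hinge lines}. Let $p$ be the node of $S$ nearest to the presented node. If $p$ is a hinge node, then it is the only \textbf{connection node}. Otherwise the connection nodes are the two ends of the hinge line through $p$. \alg\ predicts $\sgn\,\Delta(j)$, where $j$ is a nearest connection node with $\Delta(j)\ne0$. If there is no such node, it predicts a default label. Our results do not depend on this default or on the way ties are broken.

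Spanning trees inherit the weights of $G$ unless we say otherwise. An \mst\ minimizes $\sum_{e\in T}1/w_e$, the \rst\ is drawn with probability proportional to $\prod_{e\in T}w_e$, and the \nwrst\ is drawn uniformly. A \textbf{committee} runs \alg\ on several spanning trees and predicts by majority.

\section{A lower bound for all spanning trees}\label{s:lower}
In this section we give the lower bounds in the \alg\ column of the table. They hold for committees of any size, including size one.

\begin{theorem}\label{th:lb}
For each of the following statements there exist an $(m,k)$-instance and a fixed presentation order for which it holds.
\begin{itemize}
\item[(i)] Every committee of spanning trees makes $\Omega\bigl(\sqrt{km}\,\log(m/k)\bigr)$ mistakes.
\item[(ii)] Every committee of \rst s makes $\Omega\bigl(k^{1/3}m^{2/3}\log(m/k)\bigr)$ expected mistakes.
\item[(iii)] Every committee of \nwrst s makes $\Omega(m)$ expected mistakes.
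\end{itemize}
The graphs are planar, with maximum degree at most $9$ and integer weights of size $\scO(m)$. They have exactly $k$ $\phi$-edges, all of which are bridges. When $k=1$, only four labelings have weighted cutsize at most $2\Phi_G^W$.
\end{theorem}

For $k=1$, the Halving algorithm makes at most two mistakes on these graphs, even if it overestimates the budget by a factor of two. The labeling also remains simple on the trees, since $\Phi_T=1$ for every spanning tree $T$. By~\cite{CGVZ13}, \wta\ makes $\scO\bigl(\Phi_T(1+\log(1+R\,\Phi_T^W/\Phi_T))\bigr)$ mistakes on a tree of total resistance $R$, and here this is $\scO(\log m)$. As the resistance-weighted cutsize equals $1$, \alg\ is far from optimal in the parametrization of~\cite{CGVZ13} too.

Theorem~\ref{th:lb} is consistent with the near-optimality of \alg\ on trees. That guarantee refers to $\xi_T$, and passing from $G$ to $T$ can increase $\xi$ polynomially.

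The construction consists of a long spine with $J$ legs attached. One end of the spine is tied to a negative node by the only $\phi$-edge, and all other nodes are positive. Each leg is strongly connected in the graph, but in the tree its tip hangs from a light edge. Revealing a tip creates a fork with $\Delta<0$, and \alg\ then errs all along a binary search that converges to this fork. The three rates reflect the number of edges needed to build such a leg. This is of order $J$ against all trees, of order $\sqrt J$ against \rst, and constant against \nwrst.

\begin{remark}\label{r:mincut}\rm
The last mistake of each search is made on the fork itself. Hence Theorem~\ref{th:lb} holds, without the logarithmic factors, for every tree predictor that follows the weighted mincut on forks. This includes the mincut rule of~\cite{BC01}.
\end{remark}

\begin{remark}\label{r:batch}\rm
A polynomial loss also occurs in the train/test setting with random training nodes. Let $J\ge4$ be even and $H=8J+8$. Take $J$ paths of $H$ nodes each, with edges of weight $H$, and join all their nodes to a hub $h$ by edges of weight $1$. Join $h$ by an edge of weight $J$ to the center $z$ of a star with $JH$ nodes and edges of weight $H$. Label the star $-1$ and the rest $+1$. This is an $(\scO(J^2),1)$-instance, and given the budget $J$, one label from each class determines $\by$.

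Fix any spanning tree. Suppose that the training set has at most $J/2$ nodes, meets the star, and misses $h$. For a random set of size $t\le J/2$, this has probability at least $1-2^{-t}-t/n$. Cutting one unit edge at $h$ for each positive training node gives $\cut(h,-1)\le J/2$, whereas $\cut(h,+1)\ge J$. So $\Delta(h)<0$, and in the same way $\Delta(z)<0$. The star lies at distance less than $1$ from $h$, and the paths lie at distance at least $1$. Hence, on a path containing no training node, the nearest connection node is $h$ or belongs to the star, and \alg\ predicts $-1$. Every committee therefore errs on at least $JH/2=(n-1)/4$ nodes.
\end{remark}

\section{A lower bound for all tree predictors}\label{s:any}
Theorem~\ref{th:lb} shows that changing the tree is not enough. We next show that changing the predictor is not enough either. A \textbf{tree predictor} is any online algorithm, possibly randomized, whose input is $m$, $k$, and a single weighted spanning tree of an otherwise unknown graph.

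\begin{theorem}\label{th:any}
For every tree predictor there exists an $(m,k)$-instance on which it makes $\Omega\bigl(\sqrt{km}\bigr)$ expected mistakes when given the \mst. The same holds for the \rst. For the \nwrst\ the bound is $\Omega(m)$.
\end{theorem}

Here the loss is one of information. Many nodes are tied to their class by edges that the tree does not show, so that their labels are independent of the tree.

\section{Mistake bound analysis}\label{s:upper}
We now show that the above lower bounds are tight. The first step is a bound for \alg\ on trees in which the weights enter only through $\xi$.

\begin{theorem}\label{th:tree}
On any labeled weighted tree $T$ with $n$ nodes, and for any presentation order, \alg\ makes $\scO\bigl(X\log(1+n/X)\bigr)$ mistakes, where $X=1+\xi_T(\Phi_T^W)$.
\end{theorem}

The bound in~\cite[Theorem~2]{VCGZ} involves logarithms of resistances, which can be arbitrarily large, and a footnote there outlines how large resistances could be dropped. We give a self-contained proof of Theorem~\ref{th:tree}. It uses two ideas from~\cite{VCGZ}. One is to analyze each cluster as if its outer boundary had been revealed first (see also~\cite{HPG15}). The other is to charge misleading forks to the growth of a minimum cut.

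The second step is to bound $\xi_T$ in terms of $\xi_G$. We split $G$ into few well connected parts, as in~\cite{BK96}, and count the light edges of the tree. For \rst\ the count uses an energy estimate in the spirit of~\cite{LO18}.

\begin{theorem}\label{th:graph}
On any $(m,k)$-instance, and for any presentation order, the expected number of mistakes of \alg\ is
\begin{itemize}
\item[(i)] $\scO\bigl(\sqrt{km}\,\log(m/k)\bigr)$ on any \mst;
\item[(ii)] $\scO\bigl(k^{1/3}m^{2/3}\log(m/k)\bigr)$ on the \rst;
\item[(iii)] $\scO\bigl(\sqrt{km}\,\log(m/k)\bigr)$ on the \rst\ with all weights reset to $1$;
\item[(iv)] $\scO\bigl(k\log(m/k)\bigr)$ on a suitable random spanning tree with all weights reset to $1$. The distribution of this tree depends only on $G$ and $\Phi^W_G$.
\end{itemize}
\end{theorem}

Parts (i) and (ii), together with the trivial bound $n\le m+1$, match Theorem~\ref{th:lb}. Parts (i) and (iii) match Theorem~\ref{th:any} up to the logarithm. Part (iv) is a standard consequence of tree packing, and no algorithm does better on an unweighted line~\cite{CGV09}. This completes the table.

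\begin{remark}\label{r:dense}\rm
Our rates are tight in terms of the number of edges. In terms of the number of nodes, a denser leg strengthens Theorem~\ref{th:lb}(i) to $\Omega\bigl(k^{1/3}n^{2/3}\log(n/k)\bigr)$, on graphs that are no longer planar or of bounded degree (see the end of its proof). We do not know whether this bound is tight.
\end{remark}

\appendix

\section*{Proof of Theorem~\ref{th:lb}}
We first record two standard facts, then describe the graph, and finally count the mistakes.

\textbf{Fact A.} Splitting an $H$-connected graph into $p\ge2$ components requires deleting weight at least $pH/2$. Indeed, each component has boundary weight at least $H$, and each edge lies on at most two boundaries.

\textbf{Fact B.} Suppose a graph is a union of networks that share only two terminal nodes. Then the \rst\ path between the terminals lies in a given network with probability proportional to the effective conductance of that network. Given this choice, the parts of the tree in the different networks are independent. In every network other than the chosen one, the part is an \rst\ of that network with its terminals identified. This follows from Kirchhoff's formula~\cite{LP16}, which expresses the conductance as the total weight of spanning trees divided by that of two-component spanning forests separating the terminals.

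\paragraph{The legs.}
Fix an integer $J\ge1$ and let $H=8J+8$. A \textbf{ladder} consists of two paths of $s$ nodes each (the rails), with edges of weight $H$, and $s$ rungs of weight $1$ joining corresponding nodes. The ends of the first rung are the \textbf{root} and the \textbf{tip}. A \textbf{bypass} is an additional path from the root to the tip, made of $q$ edges of weight $H$. A \textbf{leg} is a ladder, possibly with a bypass, together with a bridge of weight $H$ that attaches the root to the rest of the graph. In the three parts of the theorem we take
\begin{itemize}
\item[(i)] $s=H$ and no bypass;
\item[(ii)] $s=\lfloor\sqrt H\rfloor$ and $q=\lceil 12H/s\rceil$;
\item[(iii)] $s=1$ and $q=3$.
\end{itemize}
The number $\Lambda$ of edges of a leg is $\Theta(J)$, $\Theta(\sqrt J)$ and $\Theta(1)$, respectively. All legs are $H$-connected. In case (i) every cut contains an edge of weight $H$ or all $H$ rungs, and in the other cases the edges of weight $H$ span the leg.

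Call a leg \textbf{weak} in a spanning tree if the tree path from its root to its tip contains a rung. This fails only if the path is the bypass. In case (i), every leg is therefore weak in every tree.

In the other two cases we claim that a leg is weak with probability at least $3/4$. Since the leg hangs from a bridge, the random tree restricts to a random tree of the leg, and Fact~B applies. In case (ii), the unit flow that sends $1/s$ through each rung has energy at most $1/s+2s/H\le3/s$. So the ladder has conductance at least $s/3$, while the bypass has conductance $H/q\le s/12$. In case (iii) the weights are ignored, and the two conductances are $1$ and $1/3$. The claim follows.

\paragraph{The graph.}
A \textbf{link} of weight $c$ between two nodes consists of four internally disjoint paths, each with two edges of weight $c$. Let $\ell=3^r$ be the largest power of three not exceeding $\Lambda$, and put $c_j=2J+2j$. Take nodes $a_0,\dots,a_J$. For $j=1,\dots,J$, join $a_j$ to $a_{j-1}$ by a chain of $\ell$ links of weight $c_j$, whose junctions are
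\[
a_j=x_{j,0},\ x_{j,1},\ \dots,\ x_{j,\ell}=a_{j-1}~,
\]
and attach to $a_j$ a leg with tip $u_j$. Call the result an \textbf{arm}. Since $4c_j\ge H$, an arm is $H$-connected.

The graph $G$ consists of $k$ arms, labeled $+1$, and a path of $k$ nodes with edges of weight $H$, labeled $-1$. The node $a_J$ of each arm is joined to its own node of this path by a bridge of weight $c_{J+1}=4J+2$. The graph is planar and has maximum degree at most $9$. Its $\phi$-edges are these $k$ bridges, so $\Phi^W_G=k\,c_{J+1}$.

As $H/2>c_{J+1}$, Fact~A shows that each additional component costs at least $c_{J+1}$. Hence $\xi_G(\Phi^W_G)=k$. If $k=1$, then a labeling of weighted cutsize at most $2\Phi_G^W<H$ is constant on the arm, which leaves four labelings.

The graph has at most $k\bigl(J(8\ell+\Lambda)+2\bigr)\le 11kJ\Lambda$ edges. We take the largest $J$ for which $11kJ\Lambda\le m$. In the three cases, $J$ is of order $(m/k)^{1/2}$, $(m/k)^{2/3}$ and $m/k$.

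\paragraph{The mistakes.}
The arms are treated one after another. For each arm we first present the negative neighbor $z$ of $a_J$, and then $a_0$. In stage $j=1,\dots,J$ we present the tip $u_j$, followed by the $r+1$ nodes
\begin{equation}\label{e:search}
x_{j,3^{r-1}},\ x_{j,3^{r-2}},\ \dots,\ x_{j,1},\ a_j~.
\end{equation}
All remaining nodes of $G$ are presented at the very end.

Let $T$ be a spanning tree in which the leg at $a_j$ is weak. We claim that \alg\ on $T$ errs on all the nodes~\eqref{e:search}. The tree path across a link consists of two of its edges, so $d(x_{j,p},x_{j,p'})=2|p-p'|/c_j$ whatever $T$ is.

When one of the nodes~\eqref{e:search} is presented, exactly three revealed nodes can be reached from $a_j$ without crossing another revealed node. These are $z$, the tip $u_j$, and the most recently revealed junction $x_{j,p}$. The three paths to them are edge-disjoint, so $a_j$ is a fork. Their lightest edges have weights $c_{j+1}$, $1$ and $c_j$, respectively. Labeling $a_j$ with $-1$ requires cutting the last two paths, and labeling it with $+1$ requires cutting the first. Thus
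\[
\Delta(a_j)=(c_j+1)-c_{j+1}=-1~.
\]
The presented node is either $a_j$ itself or $x_{j,p/3}$. The latter lies on the hinge line from $a_j$ to $x_{j,p}$, strictly closer to $a_j$. In both cases \alg\ predicts $-1$, which proves the claim.

In case (i), every committee therefore makes at least $kJ(r+1)$ mistakes. In cases (ii) and (iii), fix a leg. The expected fraction of the trees in which it is not weak is at most $1/4$. By Markov's inequality, it is weak in a strict majority of the trees with probability at least $1/2$. So the committee makes at least $kJ(r+1)/2$ expected mistakes. Since $r+1>\log_3\Lambda$, the three bounds follow.\qed

\medskip
For Remark~\ref{r:dense}, take $s=\lceil\sqrt H\rceil$ and no bypass, and join every node of one rail to every node of the other by a rung. This leg is $H$-connected and weak in every tree. With $\ell$ of order $\sqrt J$ the graph has $\scO(kJ^{3/2})$ nodes, and the count of $kJ(r+1)$ mistakes is unchanged.

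\section*{Proof of Theorem~\ref{th:any}}
Let $H=8J+8$ and $N=kJ$. We build random instances with two \textbf{poles} $z_+$ and $z_-$, labeled $+1$ and $-1$, and with tips $u_1,\dots,u_N$ carrying independent uniform labels. The tips are presented first. It suffices to bound the expected number of mistakes over the random instance.

In each instance we will have $\Phi_G^W<kH/2$, and each of the two classes will induce an $H$-connected graph. By Fact~A, deleting weight at most $\Phi^W_G$ then leaves at most $\max\{2,k\}$ components. Hence $\xi_G(\Phi^W_G)\le k$.

\paragraph{The \mst.}
Join $z_-$ to $z_+$ and to every tip by edges of weight $2$. Attach to each tip a path of $H$ new nodes, with edges of weight $H$, and give these nodes the label of the tip. Join each of them to the pole of the same label by an edge of weight $1$. Both classes are $H$-connected, and $\Phi_G^W\le2N+2<kH/2$.

The edges of weight at least $2$ form the unique \mst, which does not depend on the labels. So any tree predictor makes $N/2$ expected mistakes on the tips. There are $\scO(kJ^2)$ edges, and we may take $N$ of order $\sqrt{km}$.

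\paragraph{The random trees.}
Let $q=H$ for the \rst\ and $q=2$ for the \nwrst. Join each tip to each pole both by an edge of weight $1$ and by a path of $q$ edges of weight $H$. From the path that leads to the pole of the opposite label, delete one edge chosen uniformly and independently. The remaining edges of weight $H$ form two trees, one containing each pole, and these are the two classes. Thus both classes are $H$-connected and $\Phi^W_G=N$.

The graph is a union of $N$ networks, one for each tip, that share only the poles. All of them have the same conductance, whatever the labels and the deleted edges. By Fact~B, the index of the network containing the tree path between the poles is independent of these random choices. Condition on this index. The networks, together with their parts of the tree, are then independent.

Consider one of the other $N-1$ networks, with the poles identified. Its tip is joined to the pole by three routes. Two are single edges of conductance $1$. The third is the intact path, whose conductance is $1$ for the \rst\ and $1/2$ for the \nwrst. By Fact~B again, with probability at least $2/3$ the tree uses one of the single edges, chosen uniformly, and omits a uniform edge of the intact path.

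On this event, both paths of the network appear in the tree with one uniformly and independently chosen edge missing. Neither the probability of the event nor the resulting distribution depends on the label of the tip. So this label is uniform given the tree and the labels of the other tips. Any tree predictor thus makes at least $(N-1)/3$ expected mistakes. There are $N(2q+1)$ edges, so we may take $N$ of order $\sqrt{km}$ for the \rst, and of order $m$ for the \nwrst.\qed

\section*{Proof of Theorem~\ref{th:tree}}
We first identify nodes on which $\Delta$ is sure to have the correct sign. We then set aside $\scO(X)$ steps, and group the other mistakes into $\scO(X)$ binary searches.

Write $\Phi^W=\Phi^W_T$. If $\Phi^W=0$, only the first step can be a mistake, so assume $\Phi^W>0$. Let $\tau=\Phi^W/X$, and call an edge \textbf{light} if its weight is at most $\tau$. By the definition of $\xi_T$, there are fewer than $X$ light edges and fewer than $X$ $\phi$-edges.

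``Time $t$'' means just after step $t$. Let $S_t$ be the subtree $S$ at time $t$. For $t\ge2$, let $p_t$ be the node of $S_{t-1}$ nearest to $i_t$, and call $\pi(i_t,p_t)$ the \textbf{stem} of step $t$. Stems are edge-disjoint. Step $t$ changes the hinge lines in two ways. Its stem, if nonempty, becomes a hinge line. If $p_t$ was not a hinge node, the line through $p_t$ is \textbf{split} there into two halves.

A \textbf{cluster} is a maximal subtree with a constant label. For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one end in $A$. Given a cluster $C$, call $A$ \textbf{admissible} at time $t$ if $A\subseteq C$ and $A$ contains all revealed nodes of $C$. Let $\Gamma_t^C$ be the minimum of $w(\partial A)$ over admissible sets. Since $w(\partial A)$ is submodular, there is a smallest minimizer $A_t^C$. The nodes of the sets $A^C_t$ are called \textbf{safe} at time $t$. Revealed nodes are safe.

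The \textbf{gain} of step $t$ is $g_t=\Gamma^C_t-\Gamma^C_{t-1}\ge0$, where $C$ is the cluster of $i_t$. Since $C$ itself is always admissible,
\begin{equation}\label{e:gain}
\sum_t g_t\le\sum_C w(\partial C)=2\Phi^W=2X\tau~.
\end{equation}

\begin{lemma}\label{l:safe}
A node $v$ that is safe at some time remains safe, and from then on $\sgn\,\Delta(v)=y_v$.
\end{lemma}
\begin{proof}
Let $A=A_t^C$. Let $B$ be either $A_{t+1}^C$, or the set of nodes that receive the label of $C$ in some minimum-cutsize labeling consistent with the labels revealed by time $t$. In both cases $A\cup B$ satisfies the constraints under which $B$ is a minimizer, so $w(\partial(A\cup B))\ge w(\partial B)$. Submodularity gives $w(\partial(A\cap B))\le w(\partial A)$. As $A\cap B$ is admissible at time $t$, we get $A\subseteq B$. The two choices of $B$ give the two claims.
\end{proof}

Call a step $t\ge2$ \textbf{costly} if $p_t\notin A_t^C$, where $C$ is the cluster of $i_t$.

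\begin{lemma}\label{l:costly}
There are fewer than $3X$ costly steps.
\end{lemma}
\begin{proof}
Let $t$ be costly, and let $U$ be the component of $T-p_t$ containing $i_t$. No node of $U$ was revealed earlier, so $A^C_t\setminus U$ is admissible at time $t-1$. Since $p_t\notin A_t^C$, the boundary of this set consists of the edges of $\partial A_t^C$ with no end in $U$. The stem leads from $i_t\in A^C_t$ to $p_t\notin A_t^C$, so it contains an edge $e\in\partial A^C_t$. Hence $g_t\ge w_e$.

Different steps give different edges $e$. Fewer than $X$ of them are light, and by~\eqref{e:gain} at most $2X$ are not.
\end{proof}

Let $\beta(u,v)$ be the least weight of an edge of $\pi(u,v)$.

\begin{lemma}\label{l:exchange}
Suppose that step $t$ is not costly and splits a hinge line. Let $C$ be the cluster of $i_t$. Let $b$ be an end of the line, and let $a\notin A_t^C$ be a node of the line on the other side of $p_t$. Then $\beta(a,p_t)\le\beta(a,b)+g_t$.
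\end{lemma}
\begin{proof}
Let $f$ be a lightest edge of $\pi(a,b)$. We may assume that $f$ lies on $\pi(p_t,b)$, as the claim is trivial otherwise. Let $e$ be the first edge on which the path from $a$ to $p_t$ enters $A_t^C$, and let $U$ be the component of $T-\{e,f\}$ containing $p_t$. It consists of interior nodes of the line and of branches hanging from them, so it has no node revealed before step $t$. Thus $A^C_t\setminus U$ is admissible at time $t-1$. Its boundary is contained in $(\partial A_t^C\setminus\{e\})\cup\{f\}$. Therefore $g_t\ge w_e-w_f\ge\beta(a,p_t)-\beta(a,b)$.
\end{proof}

\paragraph{Marked edges and special steps.}
Looking at the whole run, we \textbf{mark} the $\phi$-edges, the light edges, and every edge that at some time $t$ belongs to $S_t$ and is incident to an unsafe fork.

Let $v$ be an unsafe fork at time $t$. It entered $S$ as an interior node of a stem, with degree two. Each increase of its degree occurred at a step $t'\le t$ with $p_{t'}=v$, and by Lemma~\ref{l:safe} this step was costly. Lemma~\ref{l:costly} now shows that fewer than $3X$ nodes are ever unsafe forks, and that they account for fewer than $9X$ marks. So fewer than $11X$ edges are marked.

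Call a step \textbf{special} if it is the first step, or is costly, or makes a previously unsafe fork safe, or splits a line into two halves that both contain marked edges. The number of hinge lines containing marked edges never decreases, stays below $11X$, and grows at each step of the last kind. Hence there are $\scO(X)$ special steps.

Consider a step $t$ that is not special, and let $C$ be the cluster of $i_t$, so that $p_t\in A^C_t$. If $p_t$ was a hinge node, then it was already safe, and the prediction is correct. If $p_t$ splits a line without marked edges, then both ends are in $A_{t-1}^C$, and again the prediction is correct.

In the remaining case exactly one half, say $\pi(p_t,b)$, has no marked edge. We say that this half is \textbf{discarded}. Note that $b\in A^C_{t-1}$. Let $a$ be the other end of the line. If the step is a mistake, then
\begin{equation}\label{e:mistake}
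d(a,p_t)\le d(p_t,b)\qquad\text{and}\qquad a\notin A_t^C~.
\end{equation}
Indeed, the prediction is correct if $b$ is strictly closer or if $a\in A^C_{t-1}$, and $a$ cannot become safe at a step that is not special.

The discarded halves are pairwise edge-disjoint. This is because each of them is cut from a line with a marked edge, and no later line inside a discarded half has one.

\paragraph{The searches.}
A \textbf{chain} is a maximal sequence of hinge lines containing marked edges, each obtained from the previous one by a step that is not special. The first line of a chain is a stem or a half created by a special step, so there are $\scO(X)$ chains. Orient the lines of each chain from left to right, and divide its steps into two \textbf{searches} according to the side that they discard. Every mistake at a step that is not special belongs to a search.

Fix a search with $r\ge1$ mistakes, say one that discards right halves. These halves are consecutive and have no $\phi$-edge, so all its steps concern the same cluster $C$. Let $t$ and $t'$ be its first and last mistakes. Let $D=\pi(p_t,b)$ be the half discarded at step $t$, and let $|D|$ be its number of edges. Let $a$ be the left end of the line split at step $t'$. The node $a$ lies on all earlier lines of the chain. By~\eqref{e:mistake} and Lemma~\ref{l:safe}, it is outside $A^C$ at all times up to $t'$.

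By~\eqref{e:mistake}, $d(a,p_t)\le d(p_t,b)$, and each later mistake of the search at least halves the distance from $a$ to the right end. Therefore
\[
\frac{1}{\beta(a,p_{t'})}\le d(a,p_{t'})\le 2^{1-r}\,d(p_t,b)\le 2^{1-r}\,\frac{|D|}{\beta(p_t,b)}~.
\]
Let $g$ be the total gain of the steps of the search. Applying Lemma~\ref{l:exchange} to all its steps from $t$ to $t'$ gives
\[
\beta(a,p_{t'})\le\beta(a,b)+g\le\beta(p_t,b)+g~.
\]
Moreover $\beta(p_t,b)>\tau$, because $D$ has no light edge. Hence $2^{r-1}\le|D|(1+g/\tau)$, and so
\[
r\le 1+\log|D|+\frac{2g}{\tau}\le 1+\log\frac nX+\frac{2X|D|}{n}+\frac{2g}{\tau}~.
\]
We sum this over the $\scO(X)$ searches. The paths $D$ are edge-disjoint, so their sizes add up to less than $n$. The gains add up to at most $2X\tau$ by~\eqref{e:gain}. Including the special steps, the number of mistakes is $\scO\bigl(X+X\log(n/X)\bigr)$. Since $X\le n$, this is the claimed bound.\qed

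\section*{Proof of Theorem~\ref{th:graph}}
Let $M=\Phi_G^W$, which we may assume positive. Let $K=1+\xi_G(M)\le2k$ and $\lambda=M/K$.

\begin{lemma}\label{l:parts}
The nodes of $G$ can be partitioned into at most $K$ parts, each inducing a $\lambda$-connected subgraph.
\end{lemma}
\begin{proof}
Start with a single part. While the subgraph induced by some part has a cut of weight less than $\lambda$, split the part along this cut. After $K$ splits we would have deleted weight less than $M$ and obtained at least $K+1$ components, contrary to the definition of $K$.
\end{proof}

\begin{lemma}\label{l:rst}
If $T$ is the \rst, then $\E\,|T\cap F|\le 8K+20\sqrt{n\,w(F)/\lambda}$ for every $F\subseteq E$.
\end{lemma}
\begin{proof}
Assume $F\neq\emptyset$. Let $L$ and $L_F$ be the weighted Laplacians of $G$ and of $(V,F)$. Let $\gamma=w(F)/n$, and let $B$ be the diagonal matrix whose entry $B_{vv}$ is $\gamma$ plus twice the weight of the edges of $F$ at $v$. Then $L_F\preceq L$, $L_F\preceq B$, and $\tr B=5w(F)$.

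Choose a basis $f_1,\dots,f_n$ of $\mathbb{R}^V$ that is orthonormal with respect to $B$ and satisfies $Lf_j=\mu_jBf_j$. The effective resistance between $u$ and $v$ is $\sum_{\mu_j>0}(f_j(u)-f_j(v))^2/\mu_j$. By Kirchhoff's theorem~\cite{LP16}, an edge belongs to $T$ with probability equal to its weight times the effective resistance between its ends. Hence
\begin{equation}\label{e:trace}
\E\,|T\cap F|=\sum_{\mu_j>0}\frac{f_j^\top L_Ff_j}{\mu_j}
\le\sum_{\mu_j>0}\min\Bigl\{1,\frac1{\mu_j}\Bigr\}
\le\sum_j\frac{2}{1+\mu_j}
=2\,\tr\bigl(B(L+B)^{-1}\bigr)~.
\end{equation}

The entry $(L+B)^{-1}_{vv}$ is the reciprocal of the minimum of $f^\top(L+B)f$ over all $f$ with $f(v)=1$. Take such an $f$. Let $P$ be the part containing $v$ in Lemma~\ref{l:parts}, let $B(P)=\sum_{u\in P}B_{uu}$, and let $q$ be the number of nodes of $P$ where $f\ge1/2$. If $q=|P|$, then $f^\top Bf\ge B(P)/4$.

Otherwise, list the values of $f$ on $P$ in decreasing order. The first $q$ gaps $\delta_1,\dots,\delta_q$ between consecutive values add up to at least $1/2$. Each gap is spanned by edges inside $P$ of total weight at least $\lambda$, and the squared difference of $f$ along an edge is at least the sum of the squares of the gaps it spans. Therefore
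\[
f^\top(L+B)f\ge\lambda\sum_{i=1}^q\delta_i^2+\frac{\gamma q}4\ge\frac{\lambda}{4q}+\frac{\gamma q}{4}\ge\frac{\sqrt{\lambda\gamma}}2~.
\]
It follows that $(L+B)^{-1}_{vv}\le 4/B(P)+2/\sqrt{\lambda\gamma}$. Substituting in~\eqref{e:trace} gives the bound $8K+20\,w(F)/\sqrt{\lambda\gamma}$, as claimed.
\end{proof}

We can now prove the theorem. The function $x\log(1+n/x)$ is increasing and concave, and $n\le2m$. By Theorem~\ref{th:tree} and Jensen's inequality, it suffices to show that $\E X$ is $\scO(\sqrt{km})$, $\scO(k^{1/3}m^{2/3})$, $\scO(\sqrt{km})$ and $\scO(k)$ in the four cases.

For $\theta>0$, let $F_\theta$ be the set of edges of $G$ of weight at most $\theta$. A spanning tree $T$ with inherited weights has $\Phi^W_T\le M$, and hence
\begin{equation}\label{e:xi}
X\le1+\xi_T(M)\le 1+|T\cap F_\theta|+K\lambda/\theta~.
\end{equation}

(i) By Kruskal's rule, $1+|T\cap F_\theta|$ is the number of components of $G-F_\theta$. Deleting $F_\theta$ removes weight at most $m'\theta$ from a part with $m'$ edges. By Fact~A, this leaves at most $\max\{1,2m'\theta/\lambda\}$ components of that part. So $1+|T\cap F_\theta|\le K+2m\theta/\lambda$. Taking $\theta=\lambda\sqrt{K/m}$ in~\eqref{e:xi} gives $X\le K+3\sqrt{Km}$.

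(ii) Apply Lemma~\ref{l:rst} to $F_\theta$, whose weight is at most $m\theta$. Taking $\theta=\lambda K^{2/3}(nm)^{-1/3}$ in~\eqref{e:xi} gives $\E X\le1+8K+21(Knm)^{1/3}$.

(iii) With unit weights, $X=1+\Phi_T$. Lemma~\ref{l:rst}, applied to the $\phi$-edges of $G$, gives $\E X\le1+8K+20\sqrt{Kn}$.

(iv) By the tree packing theorem of Nash-Williams and Tutte (see~\cite{Kar00}), a $\lambda$-connected graph has a random spanning tree that contains each edge $e$ with probability at most $2w_e/\lambda$. Draw such a tree in every part of Lemma~\ref{l:parts}, and add at most $K-1$ edges to obtain a spanning tree of $G$. Then $\E X=1+\E\,\Phi_T\le K+2M/\lambda=3K$.\qed

\end{document}
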